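\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[vlined,algoruled,noend,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sav}{sav}

\title{Euclidean Clustering, Optimal Coresets and\\ Sums of Maxima}
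\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{coreset} is a small weighted point set on which every choice of $k$ centers has the same clustering cost as on the full data, up to a factor $1\pm\eps$.
For Euclidean $k$-median ($z=1$) and $k$-means ($z=2$), the best possible size of a coreset has been known only up to logarithmic factors.
Even for fixed $\eps$, it was not known whether $O(k)$ points suffice.
We show that they do not, and we determine the worst-case size up to a constant factor: it is $\Theta(k\eps^{-z-2}\ln(2+k\eps^{z+2}))$ for every fixed $z\ge1$, all small enough $\eps$ and all $k\ge\eps^{-z-2}$.
The upper bound is attained by plain sensitivity sampling.
The lower bound holds even for coresets that use points from outside the data.
It rests on a general sub-sampling argument showing that certain coverage functions cannot be imitated by short sums of maxima.
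\end{abstract}

\section{Introduction}
Center-based clustering is one of the basic tasks of unsupervised learning.
Given a finite set $P\subset\R^d$, an integer $k$ and a power $z\ge1$, one looks for a set $C\subset\R^d$ of at most $k$ centers that minimizes
\[
\cost(P,C)=\sum_{p\in P}\dist(p,C)^z,\qquad\text{where }\dist(p,C)=\min_{c\in C}\|p-c\|.
\]
The case $z=1$ is $k$-median and the case $z=2$ is $k$-means.
When $P$ is large, distributed or arrives as a stream, it is commonly replaced by a summary.
An \emph{$\eps$-coreset} for $P$ consists of a finite set $Q\subset\R^d$, weights $w_y\ge0$ and an offset $\Delta\ge0$ such that
\[
\Bigl|\Delta+\sum_{y\in Q}w_y\dist(y,C)^z-\cost(P,C)\Bigr|\le\eps\cost(P,C)
\]
for every non-empty set $C\subset\R^d$ of at most $k$ centers.
We call such a set $C$ a \emph{query} and $|Q|$ the \emph{size} of the coreset.
Many authors also require $Q\subseteq P$ and $\Delta=0$.
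Our results hold under either convention.

\paragraph{The Size of Coresets.}
How small a coreset can be has been studied since the work of \citet{HM04}.
\citet{FSS13} and \citet{SW18} showed that the size need not depend on $|P|$ or on $d$, which leaves the dependence on $k$ and $\eps$ to be determined.
After improvements by \citet{HV20} and \citet{CSS21}, among others, \citet{CLSS22} obtained coresets of size
\begin{equation}\label{eq:oldupper}
k\eps^{-z-2}\cdot\operatorname{polylog}(k/\eps).
\end{equation}
The same paper proves that $\Omega(k\eps^{-2})$ points can be necessary.
For $k=\Omega(\eps^{-z-2})$ and coresets that are subsets of the input, \citet{HLW24} raised the lower bound to
\begin{equation}\label{eq:oldlower}
\Omega(k\eps^{-z-2}).
\end{equation}

These results leave the growth in $k$ undecided.
For fixed $\eps$, the known bounds are $\Omega(k)$ and $O(k\ln k)$, the latter by \citet{CSS21}.
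The logarithm could well be an artifact of random sampling.
This is what happens in spectral sparsification, where a careful selection removes the logarithm that independent sampling needs \citep{BSS12}.
We therefore ask whether coresets of size linear in $k$ exist and, more generally, where between Eq.~\eqref{eq:oldlower} and Eq.~\eqref{eq:oldupper} the truth lies.

\paragraph{Contribution I: The Optimal Coreset Size.}
We answer both questions throughout the range of Eq.~\eqref{eq:oldlower}.
Our main result is that a logarithmic factor is unavoidable.

\begin{theorem}\label{thm:lower}
For every $z\ge1$ there are constants $c,\eps_0>0$ with the following property.
For all $0<\eps\le\eps_0$ and all integers $k\ge\eps^{-z-2}$, there are a dimension $d$ and a finite set $P\subset\R^d$ such that every $\eps$-coreset for $P$ has size at least
\[
c\cdot k\eps^{-z-2}\ln(2+k\eps^{z+2}).
\]
\end{theorem}

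To our knowledge, this is the first Euclidean lower bound that is superlinear in $k$ for fixed $\eps$.
We are also not aware of an earlier proof of Eq.~\eqref{eq:oldlower} for coresets whose points may be placed freely.

The bound is matched by Algorithm~\ref{alg:sampling}, which is the sensitivity sampling of \citet{LS10} and \citet{FL11}.
Only its analysis is new.
The number $a$ in its description is a large constant depending on $z$.

\begin{theorem}\label{thm:upper}
For every $z\ge1$ there are constants $a,b>0$ with the following property.
For every finite $P\subset\R^d$, every $k\ge1$ and every $0<\eps<1$, Algorithm~\ref{alg:sampling} returns with probability at least $4/5$ an $\eps$-coreset with $Q\subseteq P$, $\Delta=0$ and size at most
\[
b\cdot k\eps^{-z-2}\ln(2+k\eps^{z+2}).
\]
\end{theorem}

For instance, the optimal size for $k$-means is $\Theta(k\eps^{-4}\ln k)$ when $k\ge\eps^{-5}$, and the logarithm fades away as $k$ decreases to $\eps^{-4}$.
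In the whole range $k\ge\eps^{-z-2}$, neither a careful selection nor the use of synthetic points improves on independent sampling by more than a constant factor in the worst case.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Finite set $P\subset\R^d$, number of centers $k$, accuracy $\eps$.}
\KwResult{A weighted subset of $P$.}
\lIf{$|P|\le k$}{\Return $P$ with unit weights}
$A=\{a_1,a_2,\dots\}\gets$ at most $k$ centers of cost at most twice the optimum\;
$P_j\gets$ the points of $P$ whose nearest center is $a_j$ \tcp*{ties broken arbitrarily}
Let $\pi$ be the distribution on $P$ with $\pi(p)\propto\dfrac{\|p-a_j\|^z}{\cost(P,A)}+\dfrac1{k|P_j|}$ for $p\in P_j$\;
$\delta\gets\eps/a$\;
$m\gets\lceil k\delta^{-z-2}\ln(2+k\delta^{z+2})\rceil$\;
Draw $\bp_1,\dots,\bp_m$ independently from $\pi$\;
\Return the points $\bp_i$ with weights $1/(m\pi(\bp_i))$ \tcp*{repeats add up}
\caption{Sensitivity Sampling}\label{alg:sampling}
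\end{algorithm}

The factor two in the choice of $A$ can be replaced by any constant, at the price of a larger $a$.

A lower bound for subsets of the input can be proved by finding two queries that differ only on the discarded points.
This is of no use when $Q$ is arbitrary.
Our second contribution is a combinatorial tool that takes its place.

\subsection{Sums of Maxima}
Fix a set of centers $B$ and add further centers from a dictionary $\cU$.
Let $\phi_y(u)\ge0$ be the amount by which the cost of a point $y$ drops if $u$ alone is added.
If a family $L\subseteq\cU$ is added, the cost of $y$ drops by $\max_{u\in L}\phi_y(u)$.
A coreset thus represents the total saving, as a function of $L$, by a sum of $|Q|$ maxima.
For a function $\phi\colon\cU\to[0,\infty)$, we write $\phi(L)=\max_{u\in L}\phi(u)$, with $\phi(\emptyset)=0$.

We exhibit functions for which every such representation is long.
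A \emph{$D$-configuration} of size $M$ is a set $\cX$ of $M$ \emph{points} and a family $\cU$ of $M$ subsets of $\cX$, called \emph{lines}, such that
\begin{itemize}
\item every line has $D$ points, and every point lies on $D$ lines;
\item two distinct lines have at most one point in common.
\end{itemize}
We put $s=M/D$, and we let $\cov(L)$ be the fraction of points that lie on some line of $L$.
The function $\cov$ is a sum of $M$ maxima, one for each point.

\paragraph{Contribution II: Coverage Needs Many Maxima.}
Given any sum of much fewer than $s\ln D$ maxima, we construct two families of $O(s)$ lines.
The second covers far more points than the first, yet the sum hardly grows.

\begin{theorem}\label{thm:maxima}
Let $1/\eta\ge8$ be an integer and consider a $D$-configuration with $D\ge\eta^{-4}$.
Let $\phi_1,\dots,\phi_n\colon\cU\to[0,\infty)$ be arbitrary functions, where
\[
n\le\frac{\eta}{8\ln(1/\eta)}\cdot s\ln D .
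\]
Then there are random families $\bL_0,\bL_1\subseteq\cU$, each always of at most $16s$ lines, such that $\E\cov(\bL_0)\le2\eta$, $\E\cov(\bL_1)\ge1/32$ and, for every $i\in[n]$,
\[
\E\,\phi_i(\bL_1)\le2\,\E\,\phi_i(\bL_0)+\eta\,\phi_i(\cU).
\]
\end{theorem}

The theorem assumes nothing about the functions $\phi_i$ beyond their number and their sign.
This is why it applies to coreset points that have no relation to the data.

\subsection{Main Ideas in the Proofs}
We begin with Theorem~\ref{thm:maxima}.
On a random family of $\eta s$ lines, the value of $\phi_i$ typically reaches the level of its top $D/\eta$ lines.
Call $i$ a \emph{witness} of each of these lines.
If $n\ll s\ln D$, a typical line has $\ell\ll\ln D$ witnesses.
Now sub-sample the indices at rate $\eta$, and allow only lines all of whose witnesses were sampled.
Every function that was not sampled is then kept at or below that level.
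A line is allowed with probability about $\eta^\ell$, which is much more than $1/D$, so enough lines remain to cover a constant fraction of the points.

To turn this into a clustering instance, we need vectors for the points and the lines whose inner products detect incidence with a \emph{constant} margin.
The obvious embedding of the affine plane over a field with $D$ elements has margin only $D^{-1/2}$.
We instead let the coordinates of the plane be functions on an algebraic curve over a field of constant size.
A false equation $g=\alpha f+\beta$ between such functions fails at half of the evaluation places, and checking one place involves only a constant number of field elements.
This gives a constant margin, and it already explains the bound $\Omega(k\ln k)$.

For the dependence on $\eps$, let $t\approx1/\eps$.
As in the work of \citet{HLW24}, our instance has many clusters, and a query serves a $t^{-z}$ fraction of them from distance about $t$.
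All clusters are translates of one embedded configuration.
A single center can then place the same line in about $t^2$ clusters of our choice.
These two effects contribute the factors $t^z$ and $t^2$.
Sharing centers in this way pays off only if the configuration has $O(k)$ lines, which is why the logarithm is that of $k/t^{z+2}$.

The same situation is the bottleneck in the upper bound.
We group the sampled points by the ratio $t$ between their distance to the query and their own scale, and we describe each query by a short record from which its cost on a group can be estimated.
The error caused by a group decreases geometrically as $t$ moves down from $1/\eps$.
This absorbs the logarithms that grouping and chaining would otherwise cost.

\subsection{Other Related Work}
For $k<\eps^{-z-2}$, coresets smaller than Eq.~\eqref{eq:oldupper} are known, of size $k^{(2z+2)/(z+2)}\eps^{-2}$ up to logarithms \citep{CLSSS22,HLW24}.
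We do not determine the optimal size in that range.
\citet{BCPSS24} showed that sensitivity sampling attains the best known sizes for $k$-means up to logarithms.
Our proof of Theorem~\ref{thm:upper} follows the scheme of grouping and chaining in these papers and in \citet{CLSS22}.
Lower bounds on the number of bits in an arbitrary summary were proved by \citet{ZTHH24}.

A factor $\ln k$ also appears in the statistical version of $k$-means.
For distributions on the unit ball, \citet{CLS25} bound the excess risk with $n$ samples by $O(\sqrt{k\ln k/n})$, and a recent preprint shows that this is optimal in high dimension for all large $n$ \citep{Rates27}.
That result concerns independent samples, whereas a coreset is built with full knowledge of the input.

For set systems, it is known that $k$-fold unions can multiply the VC-dimension by order $k\ln k$ \citep{EA07,Eis09}, and that this happens for halfspaces \citep{CMK19}.
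\citet{AK24} study the analogous question for maxima of affine functions.
Their lower bound puts no limit on the norms, so it does not provide the margin we need.
The use of curves with many places to check products over a small alphabet goes back to \citet{CC88}.
\citet{Rub18} used it to create gaps in nearest neighbor search.

Finally, requiring a small set of witnesses to survive sub-sampling is the technique of \citet{CS89}.
It also underlies the generalization bounds for stable compression schemes \citep{BHMZ20} and their randomized version \citep{CLR25}.

\subsection{Preliminaries}
The power $z\ge1$ is fixed.
We write $X\lesssim Y$ if $X\le bY$ for a constant $b$ that depends only on $z$, and $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$.
We let $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$.
Bold symbols denote random objects.
Sections~\ref{sec:lower} and~\ref{sec:upper} are independent of each other, and each has its own notation.

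\section{Separating Sums of Maxima via Sub-Sampling}
This section proves Theorem~\ref{thm:maxima}.

\begin{proof}[Proof of Theorem~\ref{thm:maxima}]
The lines through one point cover $1+D(D-1)$ points, so $s\ge D-1\ge1/\eta$.
In particular $D/\eta\le M$.
For each $i$, let $\cT_i$ consist of $D/\eta$ lines with the largest values of $\phi_i$, and let $\theta_i$ be the least of these values.

Let $\bL_0$ consist of $\lceil\eta s\rceil\le2\eta s$ independent uniform draws from $\cU$.
Then $\cov(\bL_0)\le2\eta$.
Each draw lies in $\cT_i$ with probability $1/(\eta s)$, so $\bL_0$ meets $\cT_i$ with probability at least $1-1/e$.
Hence
\begin{equation}\label{eq:threshold}
\theta_i\le2\,\E\,\phi_i(\bL_0).
\end{equation}

To construct $\bL_1$, let $W(u)=\{i:u\in\cT_i\}$ be the set of witnesses of a line $u$, and put
\[
\ell=\frac{\ln D}{4\ln(1/\eta)},\qquad p=\frac1{2D}.
\]
Note that $\eta^{-\ell}=D^{1/4}$.
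Call $u$ \emph{light} if $|W(u)|\le\ell$.
Since $\sum_u|W(u)|=nD/\eta\le M\ell/2$, at least $M/2$ lines are light.

Let $\bO\subseteq[n]$ contain each index independently with probability $\eta$.
Given $\bO$, put each light line $u$ with $W(u)\subseteq\bO$ into a family $\bL$ independently with probability $p\,\eta^{-|W(u)|}\le1$.
For distinct light lines $u$ and $u'$, we get
\[
\Pr[u\in\bL]=p,\qquad\Pr[u,u'\in\bL]=p^2\eta^{-|W(u)\cap W(u')|}.
\]
The second probability equals $p^2$ if the lines have no common witness, and is always at most $p^2D^{1/4}$.

There are $M\binom D2$ pairs of lines that meet, each in exactly one point.
A light line shares a witness with at most $\ell D/\eta$ others, so at most $M\ell D/(2\eta)$ pairs of light lines have a common witness.
The size of a union is at least the sum of the sizes minus the sum of the sizes of the pairwise intersections.
Therefore
\[
\E\cov(\bL)\ge\frac{pD}2-p^2\binom D2-p^2D^{1/4}\cdot\frac{\ell D}{2\eta}
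\ge\frac14-\frac18-\frac{\ell D^{1/4}}{8\eta D}\ge\frac1{16},
\]
where the last step uses $2\ell\le8^\ell\le D^{1/4}$ and $1/\eta\le D^{1/4}$.

Let $\bL_1=\bL$ if $|\bL|\le16s$, and $\bL_1=\emptyset$ otherwise.
As $\E|\bL|\le pM=s/2$, Markov's inequality shows that the second case has probability at most $1/32$.
Thus $\E\cov(\bL_1)\ge1/32$.

Finally, if $i\notin\bO$, then no line of $\cT_i$ belongs to $\bL_1$, and so $\phi_i(\bL_1)\le\theta_i$.
It follows that $\E\,\phi_i(\bL_1)\le\theta_i+\eta\,\phi_i(\cU)$, and Eq.~\eqref{eq:threshold} completes the proof.
\end{proof}

\section{Coreset Lower Bound via Sums of Maxima}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}.
We first embed a configuration with constant margin (Lemma~\ref{lem:margin}) and build the instance from it.
We then relate the savings of the data and of a coreset to sums of maxima (Lemmas~\ref{lem:saving} and~\ref{lem:compare}), and apply Theorem~\ref{thm:maxima}.

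\subsection{Configurations with Constant Margin}
We use the following case of the tower of function fields of Garcia and Stichtenoth.

\begin{theorem}[\citealt{GS96}]\label{thm:tower}
For every $G=16^i$ with $i\ge1$, there is an algebraic function field with constant field $\F_{256}$, genus less than $G$ and at least $15G$ rational places.
\end{theorem}

We also use standard facts about such a field \citep[Chapter~1]{Sti09}.
Fix one rational place, and for $r\ge0$ let $V_r$ be the space of functions with a pole of order at most $r$ there and no other pole.
By Riemann's theorem, $r+1-G\le\dim V_r\le r+1$.
Moreover $V_r\cdot V_r\subseteq V_{2r}$.
These functions can be evaluated at every other rational place, with values in $\F_{256}$, and evaluation respects sums and products.
A non-zero element of $V_r$ vanishes at no more than $r$ of those places.

\begin{lemma}\label{lem:margin}
For every real $K\ge256^{128}$ and every integer $R\ge1$, there is a $D$-configuration with
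\[
D\ge K^{1/128},\qquad M\le RK,\qquad s\ge R,
\]
whose points $x$ and lines $u$ can be identified with unit vectors in a Euclidean space so that
\[
\ip ux=\tfrac1{16}\ \text{ if $x$ lies on $u$},\qquad\ip ux\le\tfrac1{32}\ \text{ otherwise}.
\]
\end{lemma}
\begin{proof}
It suffices to treat $R=1$, since we may then take $R$ disjoint copies in orthogonal subspaces.
Let $G\ge16$ be the largest power of $16$ with $256^{8G}\le K$, so that $K<256^{128G}$.
Take the field from Theorem~\ref{thm:tower}, and a set $\Pi$ of $8G$ rational places other than the fixed one.

The points are the pairs $(f,g)\in V_{2G}\times V_{4G}$.
Each pair $(\alpha,\beta)\in V_{2G}\times V_{4G}$ defines the line $\{(f,\alpha f+\beta):f\in V_{2G}\}$.
With $D=|V_{2G}|$, every line has $D$ points, and every point lies on one line for each $\alpha$.
As we work in a field, the lines of two distinct pairs share at most one point.
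We have $D\ge256^G\ge K^{1/128}$ and $M\le256^{6G+2}\le K$.

We use coordinates indexed by $\Pi\times\F_{256}^2$.
The vector of $(f,g)$ is the normalized indicator of the $8G$ triples $(\nu,f(\nu),g(\nu))$ with $\nu\in\Pi$.
The vector of $(\alpha,\beta)$ is the normalized indicator of the $256\cdot8G$ triples $(\nu,\xi,\alpha(\nu)\xi+\beta(\nu))$ with $\nu\in\Pi$ and $\xi\in\F_{256}$.
Their inner product is $1/16$ times the fraction of places in $\Pi$ at which $g-\alpha f-\beta\in V_{4G}$ vanishes.
This fraction is $1$ if the point lies on the line, and at most $1/2$ otherwise.
The inner products determine all incidences, so distinct points get distinct vectors, and likewise for lines.
\end{proof}

\subsection{The Hard Instance}
Let $\rho\ge100$ be an integer that depends only on $z$ and is chosen at the very end.
Until then, the constants hidden by $\lesssim$ do not depend on $\rho$.
Put $\kappa=\rho^{-200}$ and $\eps_0=\kappa/\rho^2$.
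Given $\eps\le\eps_0$ and $k\ge\eps^{-z-2}$, let $t$ be the largest multiple of $\rho$ that is at most $\kappa/\eps$, and let $K=k/(8t^{z+2})$.
Then
\begin{equation}\label{eq:params}
t\ge\max\Bigl\{\rho^2,\frac{\kappa}{2\eps}\Bigr\},\qquad\eps t\le\frac1\rho,\qquad K\ge\rho^{512}\,k\eps^{z+2}\ge\rho^{512}.
\end{equation}

Let $h=(t/\rho)^2$ and $T=\lceil t^z\rceil$.
Apply Lemma~\ref{lem:margin} with this $K$ and with $R=hT\le2t^{z+2}$.
The resulting configuration has $D\ge\rho^4$, $M\le k/4$ and $hT\le s\le k/64$.
Define
\[
q=\Bigl\lfloor\frac{kh}{64s}\Bigr\rfloor,\qquad J=qT,\qquad n_0=\frac{s\ln D}{8\rho\ln\rho},\qquad m=\frac{Jn_0}2 .
\]
We have $q\ge kh/(128s)$ and $J\le k/64$.
The first of these bounds gives
\[
m\ge\frac{k\,t^{z+2}\ln K}{2^{18}\rho^3\ln\rho}.
\]
By Eq.~\eqref{eq:params}, Theorem~\ref{thm:lower} follows once we give a set $P$ with no $\eps$-coreset of size at most $m$.

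Let $\R^d$ be the orthogonal sum of the space containing the configuration, a space with orthonormal basis $e_1,\dots,e_J$, and a space of dimension larger than $m$.
Define the \emph{hubs} $a_j=2te_j$ and the data set
\[
P=\{a_j+x: j\in[J],\ x\in\cX\}.
\]

Suppose, for a contradiction, that $(Q,w,\Delta)$ is an $\eps$-coreset for $P$ with $|Q|\le m$.
Choose a unit vector $e_*$ in the third space that is orthogonal to all of $Q$.
For $y\in P\cup Q$, let $j(y)$ be the index of a nearest hub, and write
\[
y'=y-a_{j(y)},\qquad r_y=\|y'\|,\qquad\phi_y(u)=\bigl(\ip u{y'}-\tfrac1{32}\bigr)_+\quad\text{for }u\in\cU.
\]
For a data point $p=a_j+x$, we have $j(p)=j$ and $r_p=1$.
By Lemma~\ref{lem:margin}, $\phi_p(u)$ is $1/32$ if $x$ lies on $u$, and $0$ otherwise.

We call $y$ \emph{near} if $r_y\le\rho$, and \emph{far} otherwise.
Far points of the coreset carry little weight:

\begin{lemma}\label{lem:moments}
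We have $\sum_{y\in Q}w_yr_y\le2JM$ and $\sum_{y\in Q\text{ far}}w_yr_y^z\lesssim\rho^{z-2}JM$.
\end{lemma}
\begin{proof}
For $\xi\ge0$, the distance from $y\in P\cup Q$ to the query $\{a_j+\xi e_*:j\in[J]\}$ is $(r_y^2+\xi^2)^{1/2}$.
Hence
\[
\Delta+\sum_{y\in Q}w_y(r_y^2+\xi^2)^{z/2}\in(1\pm\eps)JM(1+\xi^2)^{z/2}.
\]
Letting $\xi\to\infty$ gives $\sum_yw_y\in(1\pm\eps)JM$, and $\xi=0$ gives $\sum_yw_yr_y^z\le2JM$.
H\"older's inequality now gives the first claim.
Taking $\xi=\rho$, and using $\eps\le\rho^{-3}$, we obtain
\[
\sum_{y\in Q}w_y\bigl((r_y^2+\rho^2)^{z/2}-\rho^z\bigr)\le JM\bigl((1+\eps)(1+\rho^2)^{z/2}-(1-\eps)\rho^z\bigr)\lesssim\rho^{z-2}JM.
\]
All terms on the left are non-negative, and the term of a far point is at least $(1-2^{-1/2})w_yr_y^z$.
\end{proof}

\subsection{Queries and Their Savings}
Fix a set $\cA\subseteq[J]$ of $q$ indices and, for each $j\in\cA$, a family $L_j$ of at most $16s$ lines.
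We call a point $y$ \emph{active} if $j(y)\in\cA$.

For each line $u$, split the set $\{j\in\cA:u\in L_j\}$ into as few batches of size at most $h$ as possible.
For each batch $I$, create the center
\[
c(u,I)=tu+\frac\rho2\sum_{i\in I}e_i+\sqrt{t^2-\rho^2|I|/4}\;e_*,
\]
which has squared norm $2t^2$.
Let $S$ be the set of these centers.
Then $|S|\le16qs/h+M\le k/2$.
Define also
\[
c_0=\sqrt{2t^2-2t(\rho+1/32)}\;e_*,\qquad B=\{c_0\}\cup\{a_j:j\notin\cA\},\qquad B^+=\{c_0\}\cup\{a_j:j\in[J]\}.
\]
Each of $B$, $B\cup S$, $B^+$ and $B^+\cup S$ has at most $k$ centers.
The \emph{saving} of a point is
\[
\sav(y)=\dist(y,B)^z-\dist(y,B\cup S)^z\ge0.
\]
A coreset point may have components along the vectors $e_i$, through which it reacts to the batches.
We measure this by
\[
\zeta_y=\frac\rho t\,|\ip{e_{j(y)}}{y'}|+\Bigl(\sum_{i\in\cA\setminus\{j(y)\}}\ip{e_i}{y'}^2\Bigr)^{1/2}.
\]
Note that $\zeta_p=0$ for $p\in P$.

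\begin{lemma}\label{lem:saving}
Let $y\in P\cup Q$ be active.
If $y$ is near, then $\sav(y)\asymp t^{z-1}\psi_y$ for a number $\psi_y\ge0$ with $|\psi_y-\phi_y(L_{j(y)})|\le\zeta_y$.
If $y$ is far, then $\sav(y)\lesssim(t/\rho)^{z-1}r_y^z$.
\end{lemma}
\begin{proof}
For every $j\in[J]$, every $c\in S$ and every $i\ne j$,
\begin{equation}\label{eq:hubdist}
\|a_j-c_0\|^2=6t^2-2t(\rho+1/32),\qquad\|a_j-c\|^2\in\{6t^2-2t\rho,\,6t^2\},\qquad\|a_j-a_i\|^2=8t^2.
\end{equation}
Let $j=j(y)$.
Since $a_j\notin B$, the center nearest to $a_j$ is $c_0$, both in $B$ and in $B\cup S$.
The two distances in the definition of $\sav(y)$ are therefore within $r_y$ of $\|a_j-c_0\|\le3t$.
This gives $\sav(y)\le2zr_y(3t+r_y)^{z-1}$.
If $y$ is far, then $3t+r_y\le4(t/\rho)r_y$, which proves the second claim.

Now let $y$ be near, so that $r_y\le t/100$.
By Eq.~\eqref{eq:hubdist}, its distance to each center of $\{c_0\}\cup S$ lies in $[2t,2.5t]$, and its distance to each hub in $B$ exceeds $2.8t$.
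Define
\[
\psi_y=\frac{\|y-c_0\|^2-\dist(y,\{c_0\}\cup S)^2}{2t}.
\]
The mean value theorem for $\xi\mapsto\xi^{z/2}$ on $[4t^2,9t^2]$ shows that $\sav(y)\asymp t^{z-1}\psi_y$.
As $y$ is orthogonal to $e_*$, expanding the squares gives
\[
\frac{\|y-c_0\|^2-\|y-c(u,I)\|^2}{2t}=\ip u{y'}-\frac1{32}-\rho\cdot1[j\notin I]+\frac\rho{2t}\sum_{i\in I}\ip{e_i}{y'}.
\]
The number $\psi_y$ is the maximum of $0$ and these expressions.
By the Cauchy--Schwarz inequality and $|I|\le(t/\rho)^2$, the last term is at most $\zeta_y$ in absolute value.
Once that term is dropped, the expressions with $j\notin I$ are negative, because $\ip u{y'}\le\rho$.
The expressions with $j\in I$ correspond exactly to the lines $u\in L_j$.
The maximum then equals $\phi_y(L_j)$, as required.
\end{proof}

Next, we show that the active points of the coreset must account for the saving of the active data.

\begin{lemma}\label{lem:compare}
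We have
\[
\Bigl|\sum_{p\in P\text{ active}}\sav(p)-\sum_{y\in Q\text{ active}}w_y\sav(y)\Bigr|\lesssim\frac{qMt^{z-1}}\rho.
\]
\end{lemma}
\begin{proof}
Each of our four queries costs at most $\cost(P,B)\le JM+qM(3t)^z\lesssim qMt^z$ on $P$.
Since $\eps t\le1/\rho$, the coreset errs on each of them by $\lesssim qMt^{z-1}/\rho$.
Comparing $B$ with $B\cup S$ gives the claimed bound for the sums over \emph{all} points.
It remains to bound the contribution of the inactive ones.

Write $\sav^+(y)=\dist(y,B^+)^z-\dist(y,B^+\cup S)^z\ge0$.
An inactive point has a nearest hub in $B$, so it satisfies $\sav(y)=\sav^+(y)$.
By Eq.~\eqref{eq:hubdist}, every data point is closer to its hub than to $S$, so $\sav^+$ vanishes on $P$.
Comparing $B^+$ with $B^+\cup S$ now gives $\sum_{y\in Q}w_y\sav^+(y)\lesssim qMt^{z-1}/\rho$.
All terms are non-negative, so the same bound holds for the sum over inactive points.
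\end{proof}

\subsection{Choosing the Queries}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call $j\in[J]$ \emph{sparse} if at most $n_0$ points $y\in Q$ have $j(y)=j$.
Since $|Q|\le Jn_0/2$, at least $J/2\ge q$ indices are sparse.
For each sparse $j$, apply Theorem~\ref{thm:maxima} with $\eta=1/\rho$ to the functions $\phi_y$ with $y\in Q$ and $j(y)=j$.
Call the resulting families $\bL_{j,0}$ and $\bL_{j,1}$.
Independently of them, let $\bA$ be a uniformly random set of $q$ sparse indices.
For $\iota\in\{0,1\}$, we use the queries of the previous subsection with $\cA=\bA$ and $L_j=\bL_{j,\iota}$.

Each index lies in $\bA$ with probability at most $2/T$, and this remains true after conditioning on another index lying in $\bA$.
Recall that $J=qT$.
Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:radius}
\E\sum_{y\in Q\text{ active}}w_yr_y\le4qM.
\end{equation}
Conditioned on $y$ being active, Jensen's inequality bounds the expectation of $\zeta_y$ by $(\rho/t+\sqrt{2/T})r_y$.
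This is at most $3r_y/\rho$, because $T\ge t\ge\rho^2$.
Together with Lemmas~\ref{lem:moments} and~\ref{lem:saving}, we obtain
\begin{equation}\label{eq:errors}
\E\sum_{y\in Q\text{ active}}w_y\zeta_y\le\frac{12qM}\rho,
\qquad
\E\sum_{y\in Q\text{ active, far}}w_y\sav(y)\lesssim\frac{qMt^{z-1}}\rho.
\end{equation}

Now define
\[
\Gamma_\iota=\frac1q\,\E\sum_{j\in\bA}\cov(\bL_{j,\iota}),
\qquad
\Phi_\iota=\frac1{qM}\,\E\sum_{y\in Q\text{ active, near}}w_y\,\phi_y(\bL_{j(y),\iota}).
\]
By Lemma~\ref{lem:saving}, the expected total saving of the active data points is $\asymp qMt^{z-1}\Gamma_\iota$.
Take expectations in Lemma~\ref{lem:compare}, apply Lemma~\ref{lem:saving} to the near points of $Q$, and use Eq.~\eqref{eq:errors}.
After dividing by $qMt^{z-1}$, we get
\[
\Phi_0\lesssim\Gamma_0+1/\rho,\qquad\Gamma_1\lesssim\Phi_1+1/\rho.
\]
On the other hand, $\phi_y(\cU)\le r_y$.
So Theorem~\ref{thm:maxima} and Eq.~\eqref{eq:radius} give
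\[
\Gamma_0\le2/\rho,\qquad\Gamma_1\ge1/32,\qquad\Phi_1\le2\Phi_0+4/\rho.
\]
These five inequalities imply $1/32\lesssim1/\rho$, with a hidden constant that depends only on $z$.
Choosing $\rho$ large enough yields the contradiction.
\end{proof}

\section{Optimal Coresets via Sensitivity Sampling}\label{sec:upper}
We turn to Theorem~\ref{thm:upper}.
We show that if $\delta$ is below a constant depending on $z$, then with probability at least $4/5$ the output of Algorithm~\ref{alg:sampling} has relative error $\lesssim\delta$ on every query.
The theorem then follows by taking $a$ large.

We may assume that $|P|>k$, and we scale the data so that $\cost(P,A)=1$.
Every query then costs at least $1/2$.
We discard centers with empty clusters, put $n_j=|P_j|$, and write $j(p)=j$ for $p\in P_j$.
Define the \emph{scale} $R_p>0$ of a point by
\[
R_p^z=\|p-a_{j(p)}\|^z+\frac1{kn_{j(p)}}.
\]
Then $\pi(p)=R_p^z/Z$, where $Z=\sum_pR_p^z\in[1,2]$.
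Finally, let $L=\ln(2+k\delta^{z+2})$, and let $T$ be the power of two with $1/\delta\le T<2/\delta$.

\subsection{Reduction to a Bounded Process}
Let $\mathbf n_j$ be the total weight that the output puts on $P_j$.
The ratio $\mathbf n_j/n_j$ is an average of $m$ independent variables with mean $1$ and values in $[0,2k]$.
Let $\cE$ be the event that $|\mathbf n_j-n_j|\le\delta n_j$ for all $j$.
A Chernoff bound gives
\begin{equation}\label{eq:event}
\Pr[\cE\text{ fails}]\le2k\exp\bigl(-m\delta^2/(6k)\bigr)\le2k\exp\bigl(-L/(6\delta)\bigr)\le\delta^z/10.
\end{equation}
The last step holds for small $\delta$, since $\ln k\le L+(z+2)\ln(1/\delta)$ and $L\ge\ln2$.

For a query $C$, write $D_j=\dist(a_j,C)$ and define
\[
\lambda(C)=1+\sum_jn_jD_j^z,\qquad
\tau_C(p)=1+\frac{D_{j(p)}}{R_p},\qquad
g_C(p)=\frac{\dist(p,C)^z-D_{j(p)}^z}{R_p^z}.
\]
The triangle inequality gives $\lambda(C)\le1+2^{z-1}(\cost(P,C)+1)\lesssim\cost(P,C)$.
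The numbers $\dist(p,C)$ and $D_{j(p)}$ are at most $\tau_C(p)R_p$ and differ by at most $R_p$.
Hence
\begin{equation}\label{eq:envelope}
|g_C(p)|\le z\,\tau_C(p)^{z-1}.
\end{equation}

For a function $f$ on $P$, let $\pi f$ be its mean under $\pi$ and let $\hat\pi f=\frac1m\sum_if(\bp_i)$.
The error of the output on $C$ equals
\[
\sum_j(\mathbf n_j-n_j)D_j^z+Z(\hat\pi g_C-\pi g_C).
\]
On $\cE$, the first term is at most $\delta\lambda(C)$ in absolute value.
From $\tau_C(p)^z\le2^{z-1}(1+D_{j(p)}^z/R_p^z)$, we also get
\begin{equation}\label{eq:taumoment}
\pi\tau_C^z\le2^z\lambda(C)\qquad\text{and, on $\cE$,}\qquad\hat\pi\tau_C^z\le2^z\lambda(C).
\end{equation}
Let $\bar g_C=g_C\cdot1[\tau_C<T]$.
By Eq.~\eqref{eq:envelope}, $|g_C-\bar g_C|\le z\delta\tau_C^z$.
So on $\cE$, the relative error on every query is $\lesssim\delta+\mathbf X$, where
\[
\mathbf X=\sup_C\frac{|\hat\pi\bar g_C-\pi\bar g_C|}{\lambda(C)}.
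\]
Our remaining task is to show that $\E\mathbf X\lesssim\delta$.

\subsection{Short Descriptions of Queries}
We need a covering bound for linear functions.
It is due to \citet{Zha02}, and we include the short proof for the form used here.

\begin{lemma}\label{lem:linear}
Let $y_1,\dots,y_N\in\R^d$ and $0<\beta\le1$.
The unit sphere can be split into $\exp(O(\beta^{-2}\ln(2+N\beta^2)))$ classes such that $|\ip{v-v'}{y_i}|\le\beta\|y_i\|$ for all $i$ whenever $v$ and $v'$ are in the same class.
\end{lemma}
\begin{proof}
We may assume that each $y_i$ is a unit vector.
Given $v$, start from $x=0$.
While some $i$ has $|\ip{v-x}{y_i}|>\beta/2$, add $\pm(\beta/2)y_i$ to $x$, using the sign of that inner product.
Each step decreases $\|v-x\|^2$ by at least $\beta^2/4$, so there are at most $b=\lfloor4/\beta^2\rfloor$ steps.
Classify $v$ by the final $x$.
This vector is determined by a multiset of at most $b$ signed indices, so there are at most $\binom{2N+b}b\le(e(1+N\beta^2))^b$ classes.
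\end{proof}

Fix an outcome $p_1,\dots,p_m$ in $\cE$ and write $R_i=R_{p_i}$.
Fix also powers of two $t\in[1,T/2]$ and $\Lambda\ge1$, and put
\[
\theta=t/T\le1/2,\qquad H=\ln(\Lambda/\theta)\ge\ln2.
\]
Let $\cC_\Lambda$ be the set of queries with $\Lambda\le\lambda(C)<2\Lambda$.
For $C\in\cC_\Lambda$, let
\[
I(C)=\{i\in[m]:t\le\tau_C(p_i)<2t\},\qquad J(C)=\{j(p_i):i\in I(C)\}.
\]
These sets are small:
\begin{equation}\label{eq:support}
|I(C)|\lesssim\Lambda m/t^z,\qquad|J(C)|\lesssim\Lambda k/t^z.
\end{equation}
The first bound follows from Eq.~\eqref{eq:taumoment}.
The second is trivial for $t=1$.
For $t\ge2$, each $j\in J(C)$ has $D_j\ge(t/2)R_i$ for some $p_i\in P_j$.
It thus contributes $n_jD_j^z\ge(t/2)^z/k$ to $\lambda(C)$.

\begin{lemma}\label{lem:classes}
For every $0<\alpha\le1$, the set $\cC_\Lambda$ can be split into at most $N_\alpha$ classes, where $\ln(2N_\alpha)\lesssim k(t/\alpha)^2LH$, with the following property.
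If $C$ and $C'$ are in the same class, then $I(C)=I(C')$ and $|g_C(p_i)-g_{C'}(p_i)|\lesssim\alpha t^{z-1}$ for all $i\in I(C)$.
\end{lemma}
\begin{proof}
We classify queries by a record.
It begins with $I(C)$, which determines $J(C)$.
Within one cluster, $I(C)$ consists of the indices for which $R_i$ lies in some interval.
So $I(C)$ takes at most $(m+1)^{2k}$ values.

List $C$ as $k$ centers, with repetitions if needed.
For each center $c$, let $o$ be a nearest point of $A\cup\{p_1,\dots,p_m\}$, and write $c=o+\xi v$ with $\xi\ge0$ and $\|v\|=1$.
Anchoring at a nearest point is the device used in terminal embeddings \citep{NN19}.
We record:
\begin{enumerate}
\item the point $o$;
\item the interval containing $\xi$, when $[0,\infty)$ is cut into left-closed intervals at the numbers $\nu\alpha R_i$ with $i\in[m]$ and $\nu\in\{1,\dots,\lceil2t/\alpha\rceil\}$;
\item the class of $v$ in Lemma~\ref{lem:linear}, for the $m$ vectors $p_i-a_{j(p_i)}$ and $\beta=\alpha$;
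\item the class of $v$ in Lemma~\ref{lem:linear}, for the vectors $a_j-o$ with $j\in J(C)$ and $\beta=\alpha/t$.
\end{enumerate}
By Eq.~\eqref{eq:support} and $m\ge k$, the logarithm of the number of records is
\[
\lesssim k\Bigl(\ln(t/\alpha)+\alpha^{-2}\ln(2m)+(t/\alpha)^2\ln\bigl(2+\Lambda k/t^{z+2}\bigr)\Bigr).
\]
Here $\ln(2m)\lesssim L+\ln T\le L+H+\ln t\lesssim t^2LH$.
Also $t\ge\theta/\delta$, so $\ln(2+\Lambda k/t^{z+2})\le L+(z+2)H\lesssim LH$.
This proves the bound on $N_\alpha$.

Suppose that $C$ and $C'$ have the same record.
Let $i\in I(C)$, $j=j(p_i)$ and $y\in\{p_i,a_j\}$.
Let $c=o+\xi v$ be a center of $C$ nearest to $y$, and let $c'=o+\xi'v'$ be the center in the same position of $C'$.
By the choice of $o$,
\[
\xi\le\|c-y\|<2tR_i,\qquad\text{and so}\qquad\|a_j-o\|\le R_i+\|y-c\|+\xi\le5tR_i.
\]
Item 2 now gives $|\xi-\xi'|\le\alpha R_i$.
Writing $y-o=(y-a_j)+(a_j-o)$, items 3 and 4 give $|\ip{v-v'}{y-o}|\le6\alpha R_i$.
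Therefore
\[
\|o+\xi v'-y\|^2=\|c-y\|^2+2\xi\ip{v-v'}{y-o}\le(\|c-y\|+6\alpha R_i)^2 .
\]
It follows that $\dist(y,C')\le\|c'-y\|\le\dist(y,C)+7\alpha R_i$.
The same holds with $C$ and $C'$ exchanged.
Both distances are less than $2tR_i$, so their $z$th powers differ by at most $7z\alpha(2t)^{z-1}R_i^z$.
Applying this to $y=p_i$ and to $y=a_j$ completes the proof.
\end{proof}

\subsection{Summing over the Scales}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bm\sigma_1,\dots,\bm\sigma_m$ be independent uniform signs.
By symmetrization,
\begin{equation}\label{eq:symm}
\E\mathbf X\le2\,\E\sup_C\frac1{m\lambda(C)}\Bigl|\sum_i\bm\sigma_i\,\bar g_C(\bp_i)\Bigr|.
\end{equation}
The supremum never exceeds $zT^{z-1}$.
By Eq.~\eqref{eq:event}, outcomes outside $\cE$ therefore contribute $\lesssim\delta$.

Fix an outcome in $\cE$.
For $t$ and $\Lambda$ as above and $C\in\cC_\Lambda$, let $x_C\in\R^m$ have entries $g_C(p_i)$ on $I(C)$ and zero elsewhere.
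Splitting $\bar g_C$ according to the value of $\tau_C$, the expectation over the signs in Eq.~\eqref{eq:symm} is at most $\sum_{t,\Lambda}Y_{t,\Lambda}/\Lambda$, where
\[
Y_{t,\Lambda}=\frac1m\,\E\sup_{C\in\cC_\Lambda}|\ip{\bm\sigma}{x_C}|,
\]
and $Y_{t,\Lambda}=0$ if $\cC_\Lambda$ is empty.

We bound $Y_{t,\Lambda}$ by chaining.
Define $r_*$ by $2^{-r_*}=\theta^2/\Lambda$, so that $r_*+1\lesssim H$.
For $r=0,\dots,r_*$, pick a representative of each class in Lemma~\ref{lem:classes} with $\alpha=2^{-r}$.
Let $x_C^r$ be the vector of the representative of $C$, and let $x_C^{-1}=0$.
Then
\[
x_C=\sum_{r=0}^{r_*}(x_C^r-x_C^{r-1})+(x_C-x_C^{r_*}).
\]
All of these vectors are supported on $I(C)$.
By Lemma~\ref{lem:classes}, or by Eq.~\eqref{eq:envelope} when $r=0$, the entries of the $r$th difference have magnitude $\lesssim2^{-r}t^{z-1}$.
By Eq.~\eqref{eq:support}, its Euclidean norm is $\lesssim2^{-r}t^{z-1}\sqrt{\Lambda m/t^z}$.
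As $C$ varies, it ranges over a set $V$ with $\ln(2|V|)\lesssim4^rkt^2LH$.

For any finite set $V$ of vectors, $\E\max_{x\in V}|\ip{\bm\sigma}x|\le\max_{x\in V}\|x\|\sqrt{2\ln(2|V|)}$.
Each $r$ thus contributes
\[
\lesssim\sqrt{\Lambda t^zkLH/m}\lesssim\delta\sqrt{\Lambda\theta H}
\]
to $Y_{t,\Lambda}$, where we used $kL/m\le\delta^{z+2}$, $t\le2\theta/\delta$ and $\theta^z\le\theta$.
The remainder $x_C-x_C^{r_*}$ contributes at most its $\ell_1$-norm divided by $m$, which is
\[
\lesssim\frac{\Lambda}{t^z}\cdot2^{-r_*}t^{z-1}=\frac\theta T\le\delta\theta.
\]
Altogether,
\[
Y_{t,\Lambda}/\Lambda\lesssim\delta\,(\theta/\Lambda)^{1/2}\ln^{3/2}(\Lambda/\theta).
\]
The sum of the right-hand side over all powers of two $\theta\le1/2$ and $\Lambda\ge1$ is $\lesssim\delta$.
Hence $\E\mathbf X\lesssim\delta$.

By Markov's inequality and Eq.~\eqref{eq:event}, with probability at least $4/5$ the event $\cE$ occurs and $\mathbf X\lesssim\delta$.
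The relative error on every query is then $\lesssim\delta=\eps/a$, which is at most $\eps$ for large $a$.
The size is at most $m\lesssim k\eps^{-z-2}\ln(2+k\eps^{z+2})$.
\end{proof}

\section{Conclusion}
We have determined the worst-case size of Euclidean clustering coresets up to a constant factor, for all small $\eps$ and all $k\ge\eps^{-z-2}$.
In particular, there are no coresets of size linear in $k$, even when the coreset may use points from outside the data.

Several questions remain.
Our lower bound does not cover $k<\eps^{-z-2}$.
Can freely placed points beat subsets of the input in that range?
The proof also relies on the weights being non-negative, since Theorem~\ref{thm:maxima} compares the two families in one direction only.
Does the bound survive if the points are arbitrary and the weights may be negative?
Finally, our constant $\eps_0$ is very small and our instance has high dimension.
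It would be interesting to find the largest error, and the smallest dimension, at which order $k\ln k$ points are still needed.

\end{document}
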